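# A Short Proof of the Breakdown Point of Least Median of Squares

Claude

*Autonomous unpublished manuscript*

Rousseeuw (1984) showed that least median of squares regression has breakdown point $([n/2]-p+2)/n$ at $n$ observations in general position, where $1<p\le [n/2]+1$ and every minimizer counts as an estimate. This note derives both the lower and the upper bound from one elementary observation: the estimates that $m$ replacements can produce are enclosed between two regions determined by the original data. At the critical values of $m$, the outer region is a finite union of parallelepipeds and the inner region contains a line. The underlying count is classical, but neither the original geometry nor the general theory of trimmed estimators is needed. Under the same assumptions, the note also determines when the formula holds for every way of breaking ties.

KEY WORDS: Breakdown point; Exact fit; General position; Robust regression.

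## 1. INTRODUCTION

In linear regression, a column vector $\theta\in\mathbb R^p$ is fitted to a sample $X$ of $n$ observations $(x_i,y_i)$, where the $x_i$ are row vectors. Building on a suggestion of Hampel (1975), Rousseeuw (1984) defined the *least median of squares* (LMS) estimator by

$$\underset{\theta}{\text{minimize}}\ \ Q_X(\theta)=\operatorname*{med}_i\,(y_i-x_i\theta)^2. \tag{1.1}$$

His main theorem gives its exact *breakdown point* in the sense of Donoho and Huber (1983), the least fraction of the sample whose replacement makes the estimate unbounded.

The original proof (see also Rousseeuw and Leroy 1987) is geometric. It begins with an existence lemma in two cases. For the lower bound, it intersects the old and new fitted hyperplanes, projects the intersection on the design space, surrounds the projection by a tube, and compares angles in vertical planes. For the upper bound, it places the outliers on a steep hyperplane through $p-1$ observations.

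A shorter route to the lower bound is the *$d$-fullness* technique of Vandev (1993), developed by Vandev and Neykov (1998) and Müller and Neykov (2003) and surveyed by Müller (2013). One proves a general theorem about order statistics of loss functions, assuming that the maximum of any $d$ of them has compact sublevel sets, and then verifies this assumption for regression. The upper bound needs its own argument. Müller (1995) and Mili and Coakley (1996) treated designs that are not in general position. Bertsimas and Mazumder (2014) gave a simple proof for the breakdown point of the optimal *objective value*, which is a different quantity.

Here the two bounds are obtained together, by asking how many replacements it takes to make a *given* $\theta$ a solution. A majority of exactly fitted points is sufficient. As long as most of the data are retained, a majority of roughly fitted points is necessary. The replacements must supply whatever part of that majority the original data do not. Section 2 turns this into a proof, Section 3 illustrates it, and Section 4 says which ingredients are inherited.

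## 2. BREAKDOWN PROPERTIES OF THE LMS

Write $[r]$ for the integer part of $r$, and put $h=[n/2]+1$. The median of numbers $0\le a_{1:n}\le\cdots\le a_{n:n}$ is $a_{h:n}$ for odd $n$ and $\frac12(a_{h-1:n}+a_{h:n})$ for even $n$. In both cases

$$\tfrac12\,a_{h:n}\ \le\ \operatorname*{med}_i a_i\ \le\ a_{h:n}. \tag{2.1}$$

Let $S_m$ be the set of all $\theta$ that minimize $Q_{X'}$ for some sample $X'$ obtained from $X$ by replacing at most $m$ observations with arbitrary ones. These sets increase with $m$, and the breakdown point is

$$\epsilon^*(X)=\min\{m/n;\ S_m\text{ is unbounded}\}. \tag{2.2}$$

Thus every minimizer counts as an estimate, as it does in Rousseeuw's proof.

Put $M=\max_i|y_i|$, and define regions that depend on the original sample only:

$$D_k(c)=\{\theta;\ |y_i-x_i\theta|\le c\text{ for at least }k\text{ indices }i\}.$$

The following lemma holds for any sample. All proofs are given in the Appendix and use no outside results.

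*Lemma 1.* We have

$$D_{h-m}(0)\ \subseteq\ S_m\ \subseteq\ D_{h-m}(\sqrt2\,M), \tag{2.3}$$

the first inclusion for $0\le m\le h$ and the second for $0\le m\le n-h$.

The observations are in *general position* if any $p$ of them determine $\theta$ uniquely, that is, if any $p$ of the $x_i$ are linearly independent. Both ends of (2.3) then change from bounded to unbounded at the same moment, when $h-m$ drops below $p$. This gives the main theorem.

*Theorem 1* (Rousseeuw 1984). If $1<p\le h$ and the observations are in general position, then

$$\epsilon^*(X)=\frac{h-p+1}{n}=\frac{[n/2]-p+2}{n}.$$

Moreover, (1.1) has a solution for $X$ and for every sample with at most $h-p$ replacements.

The condition $p\le h$ says only that the formula is positive. It follows from Rousseeuw's standing assumption that no vertical hyperplane through the origin contains more than $[n/2]$ observations, because for $p>h$ any $h$ of the $x_i$ lie in a subspace of dimension $p-1$. So no generality is lost. His exact fit property follows from the same count.

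*Corollary 1.* Let $p>1$. If at least $n-h+p$ observations are in general position and satisfy $y_i=x_i\theta_0$, then $\theta_0$ is the only solution of (1.1).

*Remark 1.* The first inclusion is proved by changing responses only. Hence the value in Theorem 1 is the same when the $x_i$ are fixed by design and cannot be corrupted.

*Remark 2.* The proof uses nothing about the median except its continuity and (2.1). Theorem 1 therefore holds for any objective that is continuous in $\theta$ and lies between $\alpha$ and $\beta$ times the $h$th smallest squared residual, for constants $0<\alpha\le\beta$. One replaces the threshold $M^2$ by $\beta M^2$, and $\sqrt2$ by $\sqrt{\beta/\alpha}$. This covers least trimmed squares with the same $h$, for which $\alpha=1$ and $\beta=h$. Objectives of this kind were considered by Müller and Neykov (2003).

Theorem 1 is now fully stated, but one may also ask about a *selection rule* $T$, which picks a single solution of (1.1) from each sample that has one. Its breakdown point $\epsilon^*(T,X)$ is defined as in (2.2), using only the selected solutions.

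*Theorem 2.* Under the assumptions of Theorem 1, put $m=h-p+1$. Every selection rule satisfies $\epsilon^*(T,X)\ge m/n$. Equality holds for every rule if and only if

$$X\text{ contains }n-m\text{ observations of which no }\theta\text{ fits }h\text{ exactly.} \tag{2.4}$$

In particular, equality holds for every rule whenever $\min_\theta Q_X(\theta)>0$.

## 3. EXAMPLES

Consider simple regression with $x_i=(i,1)$ for $i=1,\dots,5$. Then $p=2$, $h=3$, and $\epsilon^*=2/5$.

First let all $y_i=0$. Since $M=0$, the two ends of (2.3) coincide for $m\le2$. Hence $S_0=S_1=\{0\}$, whereas $S_2$ consists of all fits passing through at least one original point. After any two replacements, however, $\theta=0$ is still a solution, so the rule that picks a solution of smallest norm does not move. Theorem 1 would therefore be false if it were read as a statement about an arbitrary selection rule.

Now let $y_i=i^2$, so that no three points are collinear. Replace $y_4$ by $1+3t$ and $y_5$ by $1+4t$. The line with slope $t$ through the first point fits three observations exactly. Every solution must then do the same, so it passes through one of the two moved points. As $t\to\infty$ every selection rule breaks down, in agreement with Theorem 2.

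## 4. RELATED APPROACHES

Two ingredients of Lemma 1 are inherited. Placing replacements on the desired fit is the device of the second part of Rousseeuw's proof. Comparing a solution with a fixed fit and counting the retained observations also goes back to that proof, and the form of the count used here is the one underlying $d$-fullness.

The point of view has precedents as well. The sets $D_k(c)$ play the role of the depth regions in the breakdown arguments of Donoho and Gasko (1992). The number of replacements needed to reach a prescribed value is the inverse sensitivity of Asi and Duchi (2020), and is closely related to the threshold breakdown point of Ke and Avella Medina (2026).

The simplification lies in the two-sided enclosure (2.3), which I have not seen used for this theorem. It disposes of the corrupted sample, in both directions, before any linear algebra is done. All that remains is that $p$ independent linear equations determine a point and $p-1$ determine a line.

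Compared with the original proof, this removes the preliminary existence lemma, the tubes and their critical widths, the projections, and the angles. The old estimate never appears. The factor $\sqrt2$ also takes care of even $n$, where $n/2$ squared residuals above a threshold only force the median above half of it. The original proof of the lower bound passes over this point.

Compared with the $d$-fullness route, which is the shortest earlier one known to me, there is no general theorem to establish and then specialize, and the matching upper bound comes from the same lemma. That bound cannot in general be taken from regression equivariance, because the resulting value $([(n-p)/2]+1)/n$ is too large for all $p\ge4$. The gain over this route is smaller than the gain over the original proof: it is a more economical argument, and it does not rest on a new counting principle.

## APPENDIX

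### Proof of Lemma 1

1. Let $\theta$ fit $h-m$ observations exactly. Choose $m$ other observations and replace each of their responses $y_i$ by $x_i\theta$. Now $h$ residuals vanish, so $Q_{X'}(\theta)=0$ by (2.1), and $\theta\in S_m$.

2. Let $X'$ have at most $m\le n-h$ replacements. At least $h$ observations are retained, so $Q_{X'}(0)\le M^2$ by (2.1). Every solution therefore belongs to $K=\{\theta;\ Q_{X'}(\theta)\le M^2\}$. By (2.1) again, each $\theta\in K$ has $h$ residuals in $X'$ of absolute value at most $\sqrt2M$, and at least $h-m$ of them belong to retained observations. Hence $K\subseteq D_{h-m}(\sqrt2M)$. ∎

### Proof of Theorem 1

1. Since $p\ge2$, we have $h-p\le h-2\le n-h$, so $S_{h-p}\subseteq D_p(\sqrt2M)$. For any $p$ indices, the inequalities $|y_i-x_i\theta|\le\sqrt2M$ define a bounded parallelepiped, because these $x_i$ form an invertible matrix. The set $D_p(\sqrt2M)$ is the union of these finitely many parallelepipeds, so $S_{h-p}$ is bounded. For $m=h-p$ the set $K$ above is thus bounded, closed, and nonempty, so the continuous function $Q_{X'}$ attains its minimum.

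2. On the other hand, $S_{h-p+1}\supseteq D_{p-1}(0)$, which contains the line of solutions of the independent equations $x_i\theta=y_i$, $i=1,\dots,p-1$. So $S_{h-p+1}$ is unbounded. ∎

### Proof of Corollary 1

Since $n-h+p\ge h$, we have $Q_X(\theta_0)=0$. By (2.1), any solution then fits $h$ observations exactly. At most $h-p$ of these lie outside the given set of observations, so at least $p$ lie in it. By general position the solution equals $\theta_0$. ∎

### Proof of Theorem 2

The inequality holds because $S_{m-1}$ is bounded.

*Case A.* Suppose that (2.4) holds, with index set $G$. Since $|G|=n-h+p-1\ge p-1$, we can choose $p-1$ observations in $G$. Let $\theta_t=\theta_0+tv$, with $v\ne0$, be the line of parameters fitting them exactly. By general position, $x_iv\ne0$ for all $i\notin G$.

Form $X_t$ by replacing $y_i$ with $x_i\theta_t$ for the $m$ indices $i\notin G$. Then $\theta_t$ fits $p-1+m=h$ observations of $X_t$ exactly, so the minimum of $Q_{X_t}$ is zero. For any rule $T$, it follows from (2.1) that $T(X_t)$ also fits $h$ observations exactly. By (2.4), one of them has an index $i\notin G$, and for this index $x_iT(X_t)=x_i\theta_t$. Consequently

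$$\|T(X_t)\|\ \ge\ \min_{i\notin G}\frac{|x_i\theta_0+t\,x_iv|}{\|x_i\|}\ \to\ \infty\qquad(t\to\infty),$$

and $\epsilon^*(T,X)=m/n$.

*Case B.* Suppose that (2.4) fails. For each set $G$ of $n-m$ indices, choose $\theta_G$ fitting $h$ of its observations exactly. Any $X'$ with at most $m$ replacements retains some such $G$, and then $Q_{X'}(\theta_G)=0$. Let $T$ pick a solution of smallest norm, which is possible because solution sets are closed. Then $\|T(X')\|\le\max_G\|\theta_G\|$ for all these $X'$, so $\epsilon^*(T,X)>m/n$.

Finally, if $\min_\theta Q_X(\theta)>0$, then no $\theta$ fits $h$ observations of $X$ exactly, so (2.4) holds. ∎
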